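# The Exact Constant Step Size for Adam to Avoid Saddle Points in Non-Convex Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Adam with a constant step size certify a small gradient, which does not distinguish a minimiser from a saddle point. We determine exactly which constant step sizes rule out strict saddles. For moment parameters $0\le\beta_1<\beta_2<1$, stabiliser $\rho$ and smoothness constant $K$, the threshold is

$$\alpha^\star=\frac{\rho}{K}\cdot\frac{(1-\sqrt{\beta_2})(\sqrt{\beta_2}-\beta_1)}{(1-\beta_1)\sqrt{\beta_2}},$$

with or without bias correction. **(i)** If $\alpha\le\alpha^\star$, Adam avoids strict saddles from almost every starting point. This also holds for reshuffled mini-batches under a sign condition. **(ii)** If $\alpha>\alpha^\star$, there are losses on $\mathbb R^d$ without spurious local minima on which Adam converges to a strict saddle with probability $1-e^{-\Omega(d)}$ under Gaussian or uniform initialisation. **(iii)** For AMSGrad, this failure occurs at every step size. The failure is caused by the memory of the second moment. The positive results follow from a sharp Lipschitz inequality for the Adam update that needs no bound on the gradients.

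**Keywords:** Adam · step size · non-convex · saddle points · initialisation

## 1 Introduction

Training a model usually means minimising a non-convex average $\mathcal L=\frac1N\sum_{j=1}^N\mathcal L_j$ from random initial weights. Adam [2] is a standard method for this task. It divides a moving average of the gradients by the square root of a moving average of their squares. Only the weights are initialised at random, and both averages start at zero.

> **Algorithm 1 (Adam).** Input: $\alpha,\rho>0$, $\ 0\le\beta_1<\beta_2<1$, $\ w_0\in\mathbb R^d$. Set $m_{-1}=v_{-1}=0$. For $t=0,1,\dots$, receive a gradient $g_t$ at $w_t$ and compute, coordinatewise,
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$u_t=\frac{a_tm_t}{\rho+b_t\sqrt{v_t}},\qquad w_{t+1}=w_t-\alpha u_t.$$
> The *plain* version has $a_t=b_t=1$. The *bias-corrected* version has $a_t=(1-\beta_1^{t+1})^{-1}$ and $b_t=(1-\beta_2^{t+1})^{-1/2}$.

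Our results cover both versions, including RMSProp ($\beta_1=0$). Earlier guarantees fall into three groups.

**(B1) First-order convergence.** *Reddi et al.* [3] showed that Adam can fail to converge and proposed AMSGrad as a repair. *De et al.* [4], *Barakat and Bianchi* [5] and *Zhang et al.* [6] gave conditions under which Adam reaches small gradients. *Mazumder et al.* [1] proposed an explicit constant step size for this purpose. None of these results identifies the type of critical point that is reached.

**(B2) Avoidance through noise.** *Staib et al.* [7] and *Barakat et al.* [8] proved that adaptive methods leave saddles when the gradient noise excites the unstable directions. Such noise is absent with full batches. It also vanishes at any point where all the $\mathcal L_j$ are stationary.

**(B3) Avoidance through initialisation.** Gradient descent with step size below $1/K$ avoids strict saddles from almost every point [9]. *Musat and Boumal* [10] extend this to almost every step size. They also give an exceptional example in which one step sends an open set to a saddle. *Antonakopoulos et al.* [11] study avoidance for AdaGrad.

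**NOTE:** The closest works are those of *O'Neill and Wright* [12] and *Sun et al.* [13]. They prove avoidance for the heavy-ball method when the initial velocity is also random. O'Neill and Wright point out that starting from rest confines the state to a null set, about which the usual stable manifold argument says nothing. Adam has the same difficulty, together with a second memory that enters the update non-linearly.

## 2 Motivation & Contributions

*Mazumder et al.* [1] ask for an exact constant step size for Adam. Their theorems concern the gradient norm, but their experiments suggest more. The runs appear to approach local minima, and they do so under every initialisation scheme tested. We therefore ask: *for which constant step sizes do random initial weights protect Adam from saddle points?*

One might expect any step size that guarantees convergence to be enough, since strict saddles are unstable. However, the initial states form a $d$-dimensional surface in the $3d$-dimensional space of $(w,m,v)$. The early iterations may place an open piece of this surface inside the stable set of a saddle. Whether they can do so is a global question, and the answer turns out to depend on $\beta_2$.

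**Our contributions** are the following.

1. We prove that Adam avoids strict saddles on all $K$-smooth losses if and only if $\alpha\le\alpha^\star$. To our knowledge, this is the first exact step size criterion for Adam to avoid saddles.
2. We obtain the same threshold for mini-batch Adam under the sign condition of [1, 4], for every batch size.
3. Above the threshold, we show that convergence to a saddle can be overwhelmingly likely under standard initialisations.
4. We show that AMSGrad has no positive threshold.
5. We find the sharp weighted Lipschitz constant of the Adam update as a function of the gradient history.

## 3 Saddle Avoidance for Adam With a Constant Step Size

A loss is *$K$-smooth* if it is $C^2$ and $\|\nabla^2\mathcal L\|\le K$ everywhere. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. We write

$$\theta=\sqrt{\beta_2},\qquad \sigma=\frac{\beta_1}{\theta},\qquad \alpha^\star=\frac{\rho}{K}\cdot\frac{(1-\theta)(1-\sigma)}{1-\beta_1}.$$

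Since $\beta_1<\beta_2$, we have $\beta_1\le\sigma<\theta$.

### 3.1 A Necessary and Sufficient Condition

For the mini-batch result we take $g_t=|B_t|^{-1}\sum_{j\in B_t}\nabla\mathcal L_j(w_t)$ and assume the following.

1. Each $\mathcal L_j$ is $K$-smooth.
2. The gradients agree in sign: $\partial_i\mathcal L_j(w)\,\partial_i\mathcal L_{j'}(w)\ge0$ for all $i,j,j',w$.
3. The batches are non-empty and do not depend on $w_0$. For some $n$, any $n$ consecutive batches together contain every index.

The second assumption is implied by the sign condition of [1, 4]. The third holds for cyclic order and for random reshuffling.

**Theorem 1. Deterministic Adam avoids strict saddles up to $\alpha^\star$.** *Let $\mathcal L$ be $K$-smooth, $g_t=\nabla\mathcal L(w_t)$ and $0<\alpha\le\alpha^\star$. The set of $w_0$ from which Adam converges to a strict saddle has Lebesgue measure zero. If $\mathcal L$ is also coercive and its critical points are non-degenerate, then Adam converges to a local minimiser from almost every $w_0$.*

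**Theorem 2. Stochastic Adam avoids strict saddles up to $\alpha^\star$.** *Let assumptions 1–3 hold and $0<\alpha\le\alpha^\star$. For every such batch sequence, the set of $w_0$ from which Adam converges to a strict saddle of $\mathcal L$ has measure zero.*

**Theorem 3. Every larger step size fails.** *Let $\alpha>\alpha^\star$ and consider deterministic Adam.*

*(a) There is a non-negative, coercive, $K$-smooth $C^\infty$ loss with bounded gradient and exactly three critical points: two global minimisers and one strict saddle, all non-degenerate. Adam converges to this saddle from every point of a ball centred at the origin.*

*(b) There are $c,C>0$ such that, for every large $d$, some non-negative $K$-smooth $C^\infty$ loss on $\mathbb R^d$ has the following properties.*

- *Each critical point is a global minimiser or a strict saddle.*
- *Adam converges to a strict saddle whenever $\|w_0\|\le c\sqrt d$.*
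- *It does so with probability at least $1-Ce^{-cd/\varsigma^2}$ whenever the entries of $w_0$ are independent, centred and sub-Gaussian with variance proxy $\varsigma^2$.*

AMSGrad is the plain version of Algorithm 1 with $\max_{i\le t}v_i$ in place of $v_t$ in the denominator.

**Theorem 4. AMSGrad has no safe step size.** *For AMSGrad, the conclusions of Theorem 3 hold for every $\alpha>0$.*

**Remark 1:** Theorem 3 also shows that Theorem 2 is sharp, by taking all the $\mathcal L_j$ equal. The loss in part (b) serves simultaneously for Gaussian, uniform, Xavier and Kaiming initialisation.

**Remark 2:** On the loss in Theorem 3(a), gradient descent with any step size below $1/K$ reaches a global minimiser from almost every point [9]. RMSProp fails on the loss built for it, so the failure does not require momentum.

### 3.2 Analysis of the Threshold

When gradients are small, Adam behaves like the heavy-ball method with step $\eta=\alpha(1-\beta_1)/\rho$. Along a direction of curvature $K$, perturbations of the weights then shrink at the rate of the larger root of

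$$z^2-(1+\beta_1-\eta K)z+\beta_1.$$

A perturbation stored in $\sqrt{v_t}$ can shrink as slowly as $\theta^t$. The two rates coincide at $\alpha=\alpha^\star$. For larger steps, the stored perturbation can outlast the one in the weights, and a later update can use it to cancel the component that would have escaped the saddle.

The table gives three values of $\alpha K/\rho$: our threshold, a bound below which convergence to a critical point is guaranteed (Lemma 1 in the Appendix), and the linear stability limit $2(1+\beta_1)/(1-\beta_1)$ at a minimiser.

| $(\beta_1,\beta_2)$ | Saddle avoidance (exact) | Convergence (sufficient) | Linear stability |
|---|---|---|---|
| $(0.9,\ 0.999)$ | $4.98\times10^{-4}$ | $0.105$ | $38$ |
| $(0.9,\ 0.95)$ | $1.94\times10^{-2}$ | $0.105$ | $38$ |
| $(0,\ 0.99)$ | $5.01\times10^{-3}$ | $2$ | $2$ |

The step size derived in [1] is $(\rho/\gamma)\sqrt{2(\mathcal L(w_0)-\mathcal L^*)/(KT)}$, where $\gamma$ bounds the gradient. Suppose it is computed from a fixed upper bound $D_0$ on the initial gap. Then it satisfies Theorem 1 once $T\ge 2\rho^2D_0/(K\gamma^2\alpha^{\star2})$.

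### 3.3 The Lipschitz Constant of the Adam Update

The comparison above is linear. We must also show that large gradients cannot bring trajectories together any faster. Lipschitz estimates for the Adam update are known, for example [14, Lemma 44], but the exact threshold requires both the best weights and the best constant.

**Theorem 5. The sensitivity of Adam is largest at zero gradient.** *Feed Algorithm 1 any two gradient sequences, and let $\delta g_t$ and $\delta u_t$ be the differences of the gradients and of the updates. With $\Gamma=\dfrac{1-\beta_1}{\rho(1-\sigma)}$, for every $T$,*

$$\sum_{t=0}^T\beta_2^{-t}\|\delta u_t\|^2\le\Gamma^2\sum_{t=0}^Ta_t(1-\sigma)\sum_{k=0}^t\sigma^{t-k}\beta_2^{-k}\|\delta g_k\|^2.\tag{1}$$

For plain Adam, the right side is at most $\Gamma^2\sum_{t\le T}\beta_2^{-t}\|\delta g_t\|^2$. The constant cannot be lowered: compare $g_t=\varepsilon\theta^t$ with the zero sequence, and let $\varepsilon\to0$ and then $T\to\infty$.

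**Corollary 1. The weights determine the initialisation.** *Let $\alpha\le\alpha^\star$. Suppose two runs have differences $\Delta_t=w_t-w_t'$ and satisfy $\|\delta g_t\|\le K\|\Delta_t\|$ for all $t$. Then*

$$\|\Delta_{t-k}\|\le(1+2\sqrt k)\,\theta^{-k}\|\Delta_t\|\qquad(0\le k\le t).\tag{2}$$

*In particular, for any sequence of $K$-smooth batch losses, the map $w_0\mapsto w_t$ is injective and has a Lipschitz inverse.*

Exponentially weighted quadratic inequalities are a familiar tool in the control-theoretic analysis of optimisers [15]. The new point is that (1) holds for the non-linear Adam update with the constant of its linearisation.

## 4 Conclusion and Limitations

Random initial weights protect Adam from strict saddles on all $K$-smooth losses exactly when $\alpha\le\alpha^\star$. **(i)** The threshold is the step size at which the weights can first forget as quickly as the second moment. **(ii)** It is unaffected by bias correction and, under the sign condition, by the batch size. **(iii)** The permanent memory that gives AMSGrad its first-order guarantee removes this protection at every step size.

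**Limitations:** **(i)** The threshold is proportional to $\rho$, so the usual choice $\rho=10^{-8}$ places practical step sizes far above it. **(ii)** Our counterexamples are tuned to the hyperparameters, and their dimension and gradient bound may be large. They rule out a general guarantee, but do not show that trapping is common in neural networks. **(iii)** Theorem 2 does not cover sampling with replacement and does not assert that the iterates converge. **(iv)** We do not treat $\beta_1\ge\beta_2$ or bound escape times.

# Appendix

**Section A** proves Theorems 1 and 2, and **Section B** proves Theorems 3 and 4. **Section C** proves Theorem 5 and Corollary 1, and uses nothing from the other two sections.

**NOTE 1:** Norms are Euclidean or operator norms, and $\eta=\alpha(1-\beta_1)/\rho$. Thus $\alpha\le\alpha^\star$ is equivalent to $\eta K\le(1-\theta)(1-\sigma)$, and also to $\alpha K\Gamma\le1-\theta$. Auxiliary symbols are local to each section.

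**NOTE 2:** The cone and covering arguments in Section A, and the fixed-point argument in Lemma 2, are standard in stable manifold theory (see [9, 10] for their use in optimisation). Lemma 1 is a routine energy estimate in the spirit of [5]. Building a loss around a prescribed run is also a known device, used for Adam in [16].

## A Proofs Below the Threshold

### Proof of Theorem 1

The first claim is the case $N=1$ of Theorem 2, proved next. For the second, we have $\alpha K/\rho\le1-\theta<1-\beta_1$, so every run converges to a critical point by Lemma 1 below. A non-degenerate critical point that is not a strict saddle is a local minimiser. ∎

### Proof of Theorem 2

Fix a strict saddle $w^*$. Let $H$ and $H^{(j)}$ be the Hessians of $\mathcal L$ and $\mathcal L_j$ at $w^*$, and let $H_t$ be the average of $H^{(j)}$ over $j\in B_t$.

**Structure at the saddle.** Numbers with a common sign and zero sum all vanish, so $\nabla\mathcal L_j(w^*)=0$ for every $j$. Expanding the sign condition at $w^*$ gives $(H^{(j)}\xi)_i(H^{(j')}\xi)_i\ge0$ for all $\xi$. Hence $(H\xi)_i=0$ forces $(H^{(j)}\xi)_i=0$, and each row of $H^{(j)}$ is a non-negative multiple of the same row of $H$.

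Thus $H^{(j)}=\Lambda_jH$ with $\Lambda_j\succeq0$ diagonal, and transposing shows that $\Lambda_j$ commutes with $H$. So $H$ and all the $H_t$ have a common orthonormal eigenbasis, in which each eigenvalue of $H_t$ is a non-negative multiple of the corresponding eigenvalue of $H$.

**Differences of trapped runs.** For $r>0$ and $M\in\mathbb N$, let $E(r,M)$ be the compact set of $w_0$ such that

$$\|w_t-w^*\|\le M\ \text{ for all }t,\qquad \|w_t-w^*\|\le r\ \text{ for }t\ge M.$$

Take two runs starting in this set, and write $\delta$ for their differences. Call a sequence $(e_t)$ *small* if $\|e_t\|\le\varepsilon_t\|\Delta_t\|$, where:

- $(\varepsilon_t)$ is bounded, and may depend on $r$ and $M$ but not on the two runs;
- $\limsup_t\varepsilon_t\to0$ as $r\to0$, uniformly in $M$.

By (2) and dominated convergence,

$$(e_t)\text{ small and }0\le\nu<\theta\quad\Longrightarrow\quad\sum_{k\le t}\nu^k\|e_{t-k}\|\text{ is small}.\tag{3}$$

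Continuity of the Hessians shows that $\delta g_t-H_t\Delta_t$ is small. Next, with $D_t=\rho+b_t\sqrt{v_t}$, we have coordinatewise

$$\delta u_t-\frac{\delta m_t}{\rho}=\Big(\frac{a_t}{D_t}-\frac1\rho\Big)\delta m_t-\frac{a_tb_t}{D_tD_t'}\,m_t'\big(\sqrt{v_t}-\sqrt{v_t'}\big).$$

Since $\|g_t\|\le K\|w_t-w^*\|$, we have $\limsup_t\sqrt{v_t}\le Kr$ uniformly over the runs. Also $\|\delta m_t\|\le C\|\Delta_t\|$ by (2). The first term is therefore small.

For the second term, Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|m_t'|\le C\sqrt{v_t'}$. The term is thus bounded by a constant multiple of

$$|\delta v_t|\le\sum_{k\le t}\beta_2^k\,|g_{t-k}+g_{t-k}'|\,|\delta g_{t-k}|,$$

which is small by (3), because $\beta_2<\theta$. Setting $\Delta_{-1}=\Delta_0$ and eliminating $\delta m_t$, we obtain

$$\Delta_{t+1}=\big((1+\beta_1)I-\eta H_t\big)\Delta_t-\beta_1\Delta_{t-1}+e_t,\qquad(e_t)\text{ small}.\tag{4}$$

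**Reduction to first order.** Define $A_{-1}=I$ and

$$A_t=(1+\beta_1)I-\eta H_t-\beta_1A_{t-1}^{-1}.$$

These matrices are diagonal in the common eigenbasis. By induction $\theta I\preceq A_t\preceq3I$, since

$$1+\beta_1-(1-\theta)(1-\sigma)-\beta_1/\theta=\theta.$$

Let $P$ be the orthogonal projection onto the negative eigenspace of $H$. Induction also gives $A_t\preceq I$ on $\ker P$, and $A_t\succeq I-\eta H_t\succeq I$ on the range of $P$.

By (4), the residual $\zeta_t=\Delta_{t+1}-A_t\Delta_t$ satisfies

$$\zeta_t=\beta_1A_{t-1}^{-1}\zeta_{t-1}+e_t,\qquad\zeta_{-1}=0.$$

Hence $\|\zeta_t\|\le\sum_k\sigma^k\|e_{t-k}\|$, and $(\zeta_t)$ is small by (3).

**The trapped set is null.** Any $n$ consecutive batches contain every index. So there is $\kappa>0$ such that each product $\bar A_t=A_{t+n-1}\cdots A_t$ expands the range of $P$ by a factor of at least $1+\kappa$. These products do not expand $\ker P$. Choose $r$ small, independently of $M$, and then $T=T(M)$, so that

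$$\|\Delta_{t+n}-\bar A_t\Delta_t\|\le\tfrac\kappa8\|\Delta_t\|\qquad(t\ge T).$$

Put $Q(\Delta)=\|P\Delta\|-\|\Delta-P\Delta\|$. If $t\ge T$ and $Q(\Delta_t)>0$, then $\|\Delta_t\|\le2\|P\Delta_t\|$, and so

$$Q(\Delta_{t+n})\ge Q(\Delta_t)+\kappa\|P\Delta_t\|-\tfrac\kappa4\|\Delta_t\|\ge\big(1+\tfrac\kappa2\big)Q(\Delta_t).$$

The sequence $(\Delta_t)$ is bounded, so $Q(\Delta_T)\le0$.

Consequently the compact set $\{w_T:w_0\in E(r,M)\}$ meets each line parallel to a fixed negative eigenvector of $H$ at most once. It is null by Fubini's theorem. By Corollary 1, $E(r,M)$ is a Lipschitz image of this set, so it is null too.

Finally, countably many of the open balls of radius $r(w^*)$ about strict saddles $w^*$ cover all strict saddles. A run converging to a strict saddle starts in one of the corresponding sets $E(r,M)$, and there are countably many of these. ∎

**Lemma 1.** *Let $f$ be coercive and $K$-smooth with isolated critical points, and let $\alpha K(1+\beta_1)<2\rho(1-\beta_1)$. If $g_t=\nabla f(w_t)$ for all large $t$, then Adam converges to a critical point of $f$. The same holds for AMSGrad.*

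*Proof.* Let $\hat m_t=m_t/(1-\beta_1^{t+1})$. Then $u_t=P_t\hat m_t$, where $P_t$ is diagonal with entries in $(0,1/\rho]$. Hence $\langle\hat m_t,u_t\rangle\ge\rho\|u_t\|^2$.

The vector $\hat m_t$ is a convex combination of $g_0,\dots,g_t$, with total weight at most $\beta_1^k$ on the indices up to $t-k$. Therefore

$$\|\nabla f(w_t)-\hat m_t\|\le\alpha K\sum_{k=1}^t\beta_1^k\|u_{t-k}\|+C\theta^t,\tag{5}$$

where the last term accounts for the finitely many exceptional gradients. Put $U_T=\sum_{t\le T}\|u_t\|^2$. Summing the descent inequality and applying Cauchy–Schwarz gives

$$f(w_{T+1})\le f(w_0)-\alpha\Big(\rho-\frac{\alpha K}2-\frac{\alpha K\beta_1}{1-\beta_1}\Big)U_T+C'\sqrt{U_T}.$$

The bracket is positive, so $U_T$ and $f(w_T)$ are bounded. Thus $u_t\to0$, the iterates are bounded, and the entries of $P_t$ stay away from zero. It follows that $\hat m_t\to0$, and $\nabla f(w_t)\to0$ by (5). The limit set is connected and consists of critical points, so it is a single point. ∎

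## B Proofs Above the Threshold

### Proof of Theorem 3

We first use a sequence of losses on the plane to steer an open set of starting points into the stable set of a saddle. We then combine these losses into one.

Since $\eta K>(1-\theta)(1-\sigma)$, we can choose $\vartheta\in(\sqrt{\beta_1},\theta)$ such that

$$\lambda:=\frac{(1-\vartheta)(1-\beta_1/\vartheta)}{\eta}<K.$$

The roots of $z^2-(1+\beta_1-\eta\lambda)z+\beta_1$ are then $\vartheta$ and $\beta_1/\vartheta<\vartheta$.

Fix $\mu>0$ small enough that $\lambda+4\mu\le K$, that $\alpha\mu<\rho(1-\beta_1)$, and that Lemma 2 below applies. Fix $t_1$ with $\beta_2^{t_1}<1/2$. The integer $k>t_1$ will be chosen large.

**A reference run.** Write $w=(x,y)\in\mathbb R^2$, and mark the reference run with bars. It starts at $\bar w_0=0$ and receives the gradients

$$\bar g_0^x=1,\qquad\bar g_{t_1}^x=-\beta_1^{t_1},\qquad\bar g_0^y=\theta^{-k},\qquad\bar g_k^y=1,$$

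with all other entries zero. Its second moments are all positive, and $\bar m_t^x=0$ for $t\ge t_1$.

For $1\le t\le k+1$, let $F_t$ be a quadratic with $\nabla F_t(\bar w_t)=\bar g_t$ and Hessian

$$\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}\ \text{ if }t<k,\qquad\begin{pmatrix}0&c_t\\c_t&0\end{pmatrix}\ \text{ if }t=k,k+1.$$

The numbers $c_k,c_{k+1}$ are chosen below.

Treat the starting point $w$ and the first gradient $p$ as independent variables, and use $g_t=\nabla F_t(w_t)$ for $1\le t\le k+1$. Let $S$ be the function given by Lemma 2 for $\tau=k+2$ and $v^0=\bar v_{k+1}^x$. Define

$$\Xi(w,p)=x_{k+2}-\bar x_{k+2}-S(m_{k+1}^x,v_{k+1}^x).$$

This function is smooth near $(0,\bar g_0)$ and vanishes there. If $\Xi=0$ and the later $x$-gradients are $-\mu(x_t-\bar x_{k+2})$, then $x_t\to\bar x_{k+2}$.

**Derivatives of $\Xi$.** Dots denote first variations at the reference run. For $t\ge t_1$, the equality $\bar m_t^x=0$ gives $\dot u_t^x=\pi_t\dot m_t^x$, where

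$$\pi_t=\frac{a_t}{\rho+b_t\sqrt{\bar v_t^x}}\longrightarrow\frac1\rho.$$

The sequence $(\pi_t)$ does not depend on $k$. Put

$$\ell_{k+1}=\alpha\pi_{k+1}+\partial_mS(0,v^0),\qquad\ell_k=\alpha\pi_k+\beta_1\ell_{k+1}.$$

By Lemma 2, both lie in a compact subinterval of $(0,\infty)$ that is independent of $k$. Since $\partial_vS(0,v^0)=0$, expanding the last two updates gives

$$\dot\Xi=\dot x_k-\beta_1\ell_k\dot m_{k-1}^x-(1-\beta_1)\big(\ell_kc_k\dot y_k+\ell_{k+1}c_{k+1}\dot y_{k+1}\big).$$

Choose

$$c_k=\frac{c}{(1-\beta_1)\ell_k},\qquad c_{k+1}=-\frac{c}{(1-\beta_1)\ell_{k+1}},$$

where $c>0$ is independent of $k$ and small enough that $|c_k|,|c_{k+1}|\le\lambda$. Then

$$\dot\Xi=\dot x_k-\beta_1\ell_k\dot m_{k-1}^x-c\alpha\,\dot u_k^y.\tag{6}$$

We evaluate (6) in three directions.

*Varying $y_0$.* No gradient before time $k$ changes, and neither does $g_k^y$. Hence $\dot\Xi=0$.

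*Varying $x_0$.* Between times $t_1$ and $k$, the pair $(\dot x_t,\dot m_{t-1}^x)$ follows a linear recursion whose coefficients and initial value are independent of $k$. Its matrices converge to one with eigenvalues $\vartheta$ and $\beta_1/\vartheta$. The pair is therefore $o(\theta^k)$ at time $k$. Among $g_0^y,\dots,g_k^y$ only the last varies, and $\dot g_k^y=c_k\dot x_k$. Moreover,

$$\bar m_k^y=(1-\beta_1)(1+\sigma^k),\qquad\bar v_k^y=2(1-\beta_2).$$

Thus $\dot u_k^y=O(|\dot x_k|)$ uniformly in $k$, and $\dot\Xi=o(\theta^k)$.

*Varying $p^y$.* Here $\dot x_k=\dot m_{k-1}^x=\dot g_k^y=0$. The variation of $m_k^y$ is $(1-\beta_1)\beta_1^k$, and that of $\sqrt{v_k^y}$ is $\theta^k\sqrt{(1-\beta_2)/2}$. Hence

$$\theta^{-k}\dot\Xi\longrightarrow\frac{c\alpha(1-\beta_1)\sqrt{(1-\beta_2)/2}}{\big(\rho+\sqrt{2(1-\beta_2)}\big)^2}>0.$$

We can therefore fix $k$ such that, at $(0,\bar g_0)$,

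$$\nabla_p\Xi\ne0,\qquad\sqrt2\,\|\nabla_w\Xi\|\le\lambda\|\nabla_p\Xi\|.\tag{7}$$

**The first loss.** We use local existence for non-characteristic first-order equations [17, §3.2], in the following form. Suppose that $\Xi$ is smooth, $\Xi(0,p^0)=0$ and $\nabla_p\Xi(0,p^0)\ne0$. Then there is a smooth $F_0$ near $0$ such that

$$\Xi(w,\nabla F_0(w))=0,\qquad\nabla F_0(0)=p^0,$$

and $F_0(w)=\langle p^0,w\rangle$ on the line orthogonal to $\nabla_p\Xi(0,p^0)$.

Apply this with $p^0=\bar g_0$. The second derivative of $F_0$ along that line is zero, and differentiating the equation gives $\nabla^2F_0(0)\nabla_p\Xi=-\nabla_w\Xi$. By symmetry and (7), the Frobenius norm of $\nabla^2F_0(0)$ is at most $\lambda$.

Every run on $F_0,\dots,F_{k+1}$ that starts near $0$ now satisfies $\Xi=0$.

**A clock.** Let $0=\tau_0<\tau_1<\cdots$ be the scalar Adam iterates for the constant gradient $-1$, and set $R=\tau_{k+2}+1+t_1\alpha/\rho$. Choose a smooth, convex, coercive $\psi$ with a unique non-degenerate minimiser, such that

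$$|\psi'|\le1,\qquad\psi''\le\mu,\qquad\psi'=-1\text{ on }(-\infty,R].$$

Adam on $\psi$, started at $|z_0|\le1$, satisfies

$$z_t=z_0+\tau_t\quad(t\le k+2),\qquad z_t\ge z_0+\tau_{k+2}\quad(t\ge k+2).\tag{8}$$

Indeed, $z_t$ increases until it passes $R$. On any later visit to $(-\infty,R]$, the momentum becomes negative within $t_1$ steps. Each step has length at most $\alpha/\rho$, so $z_t$ stays at least $R-t_1\alpha/\rho$.

**A single loss.** Choose a smooth, even, coercive $\phi$ with bounded derivative, $|\phi''|\le\mu$, and $\phi(x)=-\mu x^2/2$ on $[-1,1]$. We require its only other critical points to be two non-degenerate minimisers. Set

$$F_\infty(x,y)=\phi(x-\bar x_{k+2})+\psi(y).$$

For each $0\le t\le k+1$, there is a compactly supported smooth $G_t$ that equals $F_t-F_\infty$ near $\bar w_t$ and satisfies $\|\nabla^2G_t\|\le\lambda+2\mu$. To construct it, move $\bar w_t$ to the origin and split $F_t-F_\infty$ into its affine part $A$, quadratic part $Q$ and Taylor remainder $E$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Take

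$$G_t=\chi(\|w\|/M)\,A+\chi(M^{-1}\log\|w\|)\,Q+\chi(M\|w\|)\,E.$$

Its Hessian is $\chi(M^{-1}\log\|w\|)\nabla^2Q+O(1/M)$ uniformly in $w$. Since $\|\nabla^2Q\|\le\lambda+\mu$, a large $M$ suffices.

Choose smooth $\chi_t:\mathbb R\to[0,1]$ equal to $1$ near $\tau_t$, with disjoint compact supports in $(-\infty,\tau_{k+2})$. For $z\in\mathbb R^n$ with coordinate mean $\langle z\rangle$, define

$$f(w,z)=F_\infty(w)+\sum_{i=1}^n\psi(z_i)+\sum_{t=0}^{k+1}\chi_t(\langle z\rangle)\,G_t(w).$$

This function is coercive and has bounded gradient. Since $\|\nabla\langle z\rangle\|=n^{-1/2}$, for large $n$ we have

$$\|\nabla^2f\|\le\mu+(\lambda+2\mu)+O(n^{-1/2})\le K.$$

If $\langle z\rangle$ lies in the support of some $\chi_t$, then some $z_i<R$, and $\partial_{z_i}f=-1+O(1/n)\ne0$. Elsewhere $f$ is separable. So $f$ has exactly the three critical points required. We add a constant to make $\min f=0$.

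Now start Adam near the origin. By (8) and induction, the derivative of every cutoff vanishes along the run, and each $z_i$ follows Adam on $\psi$. The variable $w$ receives the gradients of $F_0,\dots,F_{k+1}$ in turn, and those of $F_\infty$ afterwards.

Since $\Xi=0$, Lemma 2 gives $x_t\to\bar x_{k+2}$. By Lemma 1 with $\mu$ in place of $K$, the coordinates $y$ and $z_i$ converge to the minimiser of $\psi$. The limit is the saddle, which proves (a).

**Random initialisation.** Let $D=n+2$, and let the ball in (a) have radius $r$. Put $s=\lfloor d/D\rfloor$. Split $sD$ of the coordinates of $W\in\mathbb R^d$ into blocks $W^{(1)},\dots,W^{(s)}\in\mathbb R^D$, ignore the rest, and set

$$\mathcal L(W)=s\,f(\widetilde W),\qquad\widetilde W=\frac1s\sum_iW^{(i)}.$$

The gradient in every block is $\nabla f(\widetilde W)$, and the Hessian on the blocks is $s^{-1}\mathbf 1\mathbf 1^{\top}\otimes\nabla^2f(\widetilde W)$. So $\mathcal L$ is $K$-smooth, and its critical points are global minimisers or strict saddles.

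All blocks receive the same update, and $\widetilde W$ follows Adam on $f$. Hence the run converges to a strict saddle whenever $\|\widetilde W_0\|<r$. We always have $\|\widetilde W_0\|\le\|W_0\|/\sqrt s$. For independent centred sub-Gaussian entries, Hoeffding's inequality gives

$$\mathbb P\big(\|\widetilde W_0\|\ge r\big)\le2D\exp\Big(-\frac{sr^2}{2D\varsigma^2}\Big).$$

This proves (b). ∎

**Lemma 2.** *There are $\mu_0,C>0$, depending only on $\alpha,\beta_1,\beta_2,\rho$, with the following property. Let $0<\mu\le\mu_0$, $\tau\ge1$ and $v^0>0$. There is a smooth function $S(m,v)$ near $(0,v^0)$, with*

$$S(0,v)=0,\qquad0\le\partial_mS(0,v^0)\le C,$$

*such that scalar Adam with $g_t=-\mu x_t$, continued from $(x_\tau,m_{\tau-1},v_{\tau-1})=(S(m,v),m,v)$, stays in $[-1,1]$ and converges to $0$.*

*Proof.* Fix $\nu\in(\beta_1,\theta)$. Let $\mathcal B$ be the Banach space of sequences $x=(x_t)_{t\ge\tau}$ with norm $\sup_t\nu^{\tau-t}|x_t|$. Given $(x,m,v)$, compute $m_t,v_t,u_t$ from $g_t=-\mu x_t$, and put

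$$\mathcal T(x,m,v)_t=\alpha\sum_{i\ge t}u_i.$$

A fixed point of $\mathcal T(\cdot,m,v)$ in $\mathcal B$ is a run of Adam that tends to zero.

Since $\beta_1<\nu$, the sequence $(m_t)\in\mathcal B$ is a bounded linear function of $(x,m)$. Since $\nu<\theta$, the sequence

$$\beta_2^{\tau-1-t}v_t=v+(1-\beta_2)\mu^2\sum_{i=\tau}^t\beta_2^{\tau-1-i}x_i^2$$

is a continuous polynomial of $(x,v)$ with values in $\ell^\infty$, and its entries are at least $v$. Its square root is therefore a smooth map into $\ell^\infty$ when $v>0$. It follows that $\mathcal T$ is a smooth map into $\mathcal B$.

At $(0,0,v)$ we have $\mathcal T=0$ and $\dot u_t=\pi_t\dot m_t$, with $0<\pi_t\le1/((1-\beta_1)\rho)$. Summing geometric series gives $\|D_x\mathcal T\|\le C'\mu$ and $\|D_m\mathcal T\|\le C'$, where $C'$ is independent of $\tau$ and $v$.

For $\mu\le1/(2C')$, the implicit function theorem yields a smooth fixed point $x(m,v)$ with $x(0,v)=0$ and $\|\partial_mx(0,v^0)\|\le2C'$. Take $S=x_\tau$, on a neighbourhood where $\|x\|\le1$.

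Finally, consider the variation with $\dot m_{\tau-1}=1$. If $\dot x_\tau<0$, induction gives $\dot m_t\ge0$ and $\dot x_{t+1}\le\dot x_t<0$ for all $t\ge\tau$. This contradicts $\dot x\in\mathcal B$, so $\partial_mS(0,v^0)\ge0$. ∎

### Proof of Theorem 4

We repeat the construction with two changes. Take $\bar g_0^y=2$, and take any $\lambda\in(0,K)$ with $\alpha\lambda<2\rho$.

Because $\beta_2^{t_1}<1/2$, the reference run satisfies $\bar v_t<\bar v_0$ in both coordinates for $1\le t\le k+1$. During these steps, nearby runs of AMSGrad therefore use the fixed denominators $\rho+\sqrt{1-\beta_2}\,p$.

Lemma 2 holds, with the same proof, when the denominator is the constant $\rho+\sqrt v$. We use that version in the definition of $\Xi$, with $v_0^x$ as the second argument of $S$. It describes the true continuation: near the reference run the fixed point has small norm, so $v_t^x$ remains below $v_0^x$.

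Formula (6) is unchanged, now with $\pi_t=1/(\rho+\sqrt{1-\beta_2})$. The three variations are as follows.

- Varying $y_0$ gives $\dot\Xi=0$, as before.
- Varying $x_0$ gives $\dot\Xi\to0$ as $k\to\infty$. Indeed, $0<\alpha\pi_t\lambda<2$ places both roots of the linear recursion inside the unit disc.
- Varying $p^y$ gives
$$\dot\Xi\longrightarrow\frac{c\alpha(1-\beta_1)\sqrt{1-\beta_2}}{(\rho+2\sqrt{1-\beta_2})^2}>0.$$

Thus (7) holds for large $k$, whatever the value of $\alpha$. The rest of the proof uses only Lemma 1 and the fact that the update is coordinatewise with denominator at least $\rho$. ∎

## C Proofs of the Lipschitz Bounds

### Proof of Theorem 5

It suffices to treat one coordinate. By continuity, we may assume that one of the two sequences has $g_0\ne0$. On the segment joining the sequences, $g_0$ then vanishes at most once, and each $u_t$ is Lipschitz.

By Jensen's inequality, it is enough to prove (1) with $\delta u_t$ replaced by the derivative $\dot u_t$ in the direction $\delta g$, at a point where $g_0\ne0$.

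**The derivative.** Put $G_t=\theta^{-t}g_t$ and $h_t=\theta^{-t}\delta g_t$, and define

$$V_t=\sum_{k\le t}G_k^2,\qquad R_t=\sum_{k\le t}G_kh_k,\qquad r_t=\frac{R_t}{V_t},$$

$$p_t=\frac{\rho}{\rho+b_t\sqrt{v_t}},\qquad q_t=1-p_t.$$

Then $v_t=(1-\beta_2)\theta^{2t}V_t$ and $m_t=(1-\beta_1)\theta^t\sum_{k\le t}\sigma^{t-k}G_k$. The logarithmic derivative of $\sqrt{v_t}$ is $r_t$, so

$$\theta^{-t}\dot u_t=\frac{(1-\beta_1)a_t}{\rho}\sum_{k\le t}\sigma^{t-k}p_t\,(h_k-q_tr_tG_k).$$

Cauchy–Schwarz and $a_t(1-\sigma^{t+1})\le1$ give

$$\beta_2^{-t}\dot u_t^2\le\Gamma^2a_t(1-\sigma)\sum_{k\le t}\sigma^{t-k}p_t^2\,(h_k-q_tr_tG_k)^2.\tag{9}$$

**A scalar inequality.** For $p\in[0,1]$, $q=1-p$ and real $h,z$,

$$p^2(h-qz)^2\le h^2-\tfrac q4(4hz-z^2).\tag{10}$$

Indeed, the right side minus the left side equals

$$q\Big[(1+p)h^2+(2p^2-1)hz+\big(\tfrac14-p^2q\big)z^2\Big],$$

and the discriminant of the bracket is $(2p^2-1)^2-(1+p)(1-4p^2q)=-p\le0$.

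Insert (10) into (9) with $z=r_tG_k$. It remains to show that

$$\sum_{t\le T}a_tq_t\sum_{k\le t}\sigma^{t-k}\big(4r_tG_kh_k-r_t^2G_k^2\big)\ge0.\tag{11}$$

**A convex potential.** Let $\Phi(R,V)=2R^2/\sqrt V$ for $V>0$, and $\Phi(0,0)=0$. For $V>0$ we have $\partial_R^2\Phi>0$ and $\det\nabla^2\Phi=2R^2/V^3\ge0$. Also $\Phi$ is homogeneous of degree $3/2$. Hence it is convex on $\{V>0\}\cup\{(0,0)\}$.

Define

$$Z_t=(R_t,V_t),\qquad Y_t=\sum_{k\le t}\sigma^{t-k}(G_kh_k,\,G_k^2),\qquad X_t=Z_t-Y_t.$$

Since $\nabla\Phi(Z_t)=\sqrt{V_t}\,(4r_t,-r_t^2)$, the left side of (11) equals $\sum_{t\le T}\omega_t\langle\nabla\Phi(Z_t),Y_t\rangle$, where

$$\omega_t=\frac{a_tq_t}{\sqrt{V_t}}=a_t\Big(\sqrt{V_t}+\frac{\rho}{b_t\theta^t\sqrt{1-\beta_2}}\Big)^{-1}.$$

These weights are positive and non-increasing.

We have $X_0=0$ and $X_{t+1}=(1-\sigma)Z_t+\sigma X_t$. Using convexity twice,

$$\langle\nabla\Phi(Z_t),Y_t\rangle\ge\Phi(Z_t)-\Phi(X_t)\ge\frac{\Phi(X_{t+1})-\Phi(X_t)}{1-\sigma}.$$

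Every partial sum of the left side is therefore non-negative. Summation by parts against the weights $\omega_t$ proves (11), and hence (1). ∎

### Proof of Corollary 1

Let $y_t=\theta^{-t}\Delta_t$, so that $\theta y_{t+1}-y_t=-\alpha\theta^{-t}\delta u_t$. Fix $T$ and put

$$\Sigma=\|y_0\|^2+\frac1{1-\theta}\sum_{t\le T}\|y_{t+1}-y_t\|^2.$$

Cauchy–Schwarz gives $\|y_k\|^2\le(1+(1-\theta)k)\,\Sigma$ for $k\le T$.

Apply (1), write $a_t=1+(a_t-1)$, and use $(a_t-1)(1-\sigma^{t+1})\le\beta_1^{t+1}$ together with $\alpha K\Gamma\le1-\theta$. This gives

$$\sum_{t\le T}\|\theta y_{t+1}-y_t\|^2\le(1-\theta)^2\Big[\sum_{t\le T}\|y_t\|^2+\Sigma\sum_{t\ge0}\beta_1^{t+1}\big(1+(1-\theta)t\big)\Big].$$

The last series equals $B+(1-\theta)B^2$, where

$$B=\frac{\beta_1}{1-\beta_1}\le\frac{\theta^2}{1-\theta^2}\le\frac{\theta}{2(1-\theta)}.$$

So the series is at most $3\theta/(4(1-\theta))$. Now sum the identity

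$$\|\theta y_{t+1}-y_t\|^2-(1-\theta)^2\|y_t\|^2=\theta\|y_{t+1}-y_t\|^2-\theta(1-\theta)\big(\|y_{t+1}\|^2-\|y_t\|^2\big)$$

over $t\le T$. We obtain $\Sigma-\|y_{T+1}\|^2\le\frac34\Sigma$, that is, $\Sigma\le4\|y_{T+1}\|^2$. Hence, for $0\le k\le T+1$,

$$\|y_{T+1-k}\|\le\|y_{T+1}\|+\sqrt{k(1-\theta)\Sigma}\le(1+2\sqrt k)\,\|y_{T+1}\|.$$

This is (2). Taking $k=t$ in (2) gives the Lipschitz inverse. ∎
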